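# Hierarchical Forecast Reconciliation under Concave Losses: Approximation Thresholds up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast reconciliation on a network adjusts forecasts for nodes, edges and paths until they add up. Sharma, Estella Aguerri and Guimarans state that this problem is NP-hard for the $\ell_0$ loss and polynomial-time solvable for every $\ell_p$ loss with $p>0$. We show that the whole range $0\le p<1$ is intractable, and we determine its approximability up to a logarithmic factor.

On sparse networks with $n$ nodes, the ratio $2+\varepsilon n^{1-p}$ is achievable in polynomial time for every $\varepsilon>0$. Unless $k$-Clique has a randomized fixed-parameter algorithm, no ratio $o(n)$ is achievable for $p=0$, and no ratio $o((n/\log n)^{1-p})$ for $0<p<1$. More generally, beating these thresholds by a factor $k^{O(1)}$ is as hard as constraint satisfaction with $k$ variables, for every $k$. In terms of the total number $N$ of series, we exclude the ratio $N^{1-p}/2^{O((\log\log N)^2)}$ unless 3SAT has randomized subexponential algorithms.

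## 1 Introduction

A logistics operator forecasts the volume on each route, each link and each facility. These forecasts rarely agree, and reconciliation replaces them by nearby values that satisfy the aggregation constraints. The loss function decides what "nearby" means. Squared loss spreads a discrepancy over many series. The losses $\sum_i|r_i|^p$ with $p<1$ favor changing few series, which suits settings where a few forecasts are badly wrong or each revision has a fixed cost.

Sharma, Estella Aguerri and Guimarans [1] formulate this task as Hierarchical Flow Reconciliation (HFR). Their main result classifies its complexity by loss: NP-hard at $p=0$ and polynomial for $p>0$. The argument for the second statement uses convexity, which fails for $p<1$. They leave approximation for step-wise losses open.

We correct this classification and make it quantitative.

1. **The threshold for $\ell_0$ is linear.** On sparse networks, every constant multiple of $n$ is an achievable ratio for large $n$, and $o(n)$ is W[1]-hard.
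2. **The threshold for $0<p<1$ is $n^{1-p}$, up to a factor $(\log n)^{1-p}$.** Step-wise and other bounded losses are hard within $o(n/\log n)$.
3. **Accuracy trades against time at every scale.** A gain of $k^{1-p}$ is possible with running-time exponent $O(k)$. A gain of $k^{O(1)}$ over the hardness thresholds solves any binary constraint problem with $k$ variables.
4. **Counting the paths changes little.** The ratio $N^{1-p}$ is optimal up to $2^{O((\log\log N)^2)}$.

All our reductions are randomized. Section 2 reviews earlier work and Section 3 gives definitions. Sections 4 and 5 state the hardness results and the algorithm. Sections 6 and 7 give open problems and conclusions. The appendices contain the proofs.

## 2 Background and Related Work

Least-squares reconciliation [2] and MinT [3] are the standard methods, and robust losses have been studied recently [4]. For $p<1$, HFR is a structured case of minimizing $\sum|r_i|^p$ over an affine space. The general problem is strongly NP-hard for $0<p<1$ [5], and hard to approximate within any constant for $p=0$ [6].

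Polynomial gaps appeared in 2026. Following OpenAI's result on the closest vector problem, Song proved NP-hardness within $N^{1-\varepsilon}$ for binary nearest codeword at length $N$ (see [7]). Hair and Sahai [8] obtained the same gap for minimum distance over every field, including $\mathbb R$. Their reductions are deterministic, but they lose a factor $N^\varepsilon$. Their statements also count nonzero entries regardless of size, which gives no bound for $p>0$. For a related measure that does depend on size, the $\ell_2/\ell_1$ ratio, almost-polynomial hardness is known [9].

Our reduction borrows several ideas. Signed tables with marginal constraints come from Dinur, Kindler, Raz and Safra [10]. The closest earlier work is [8], which uses lossless expansion to control cancellation in such tables. Our recursion is a form of proof composition [11]. Expanders as $\ell_1$ sketches are from [12], and the alternation between expansion and limited independence is from [13, 14].

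The new ingredient is a composition step that halves the word length and loses only an absolute constant in size, sparsity and $\ell_1$ error. This keeps the total loss at $k^{O(1)}$, independently of the alphabet size.

## 3 Reconciliation on Networks with Concave Losses

**Definition 1 (Coherent Forecast).** Let $G=(V,E)$ be a directed network with a listed set $\mathcal P$ of paths. Put $n=|V|$, $m=|E|$ and $N=n+m+|\mathcal P|$. The matrix $\mathbf S\in\{0,1\}^{N\times|\mathcal P|}$ stacks the node-path incidence matrix, the edge-path incidence matrix and the identity. A forecast is *coherent* if it lies in the range of $\mathbf S$.

**Problem 1 (HFR).** Given a rational base forecast $\hat{\mathbf y}$, find a coherent $\tilde{\mathbf y}$ minimizing $F_p(\tilde{\mathbf y}-\hat{\mathbf y})$, where $F_p(r)=\sum_i|r_i|^p$ and $0^0=0$. The minimum is $\mathrm{OPT}_p$.

Ratios refer to $F_p$. For the quasi-norm $F_p^{1/p}$, raise them to the power $1/p$. Throughout, $p\in[0,1)$ is a fixed rational.

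**Definition 2 (Triangle Chain).** A triangle chain has nodes $u_0,\dots,u_q$ and $v_1,\dots,v_q$. For each $i$ it has a direct edge $u_{i-1}\to u_i$ and a detour $u_{i-1}\to v_i\to u_i$.

These networks are acyclic and planar, with degree at most four and $m<3n/2$.

**Definition 3 (Binary CSP).** A binary CSP has $k\ge2$ variables, a listed alphabet, and listed allowed value pairs for pairs of variables. We write $\lambda$ for its length, padded so that $\lambda\ge450$.

Both $k$-Clique and 3SAT with $k$ clauses reduce directly to binary CSPs with $k$ variables.

## 4 Hardness of Approximating HFR

Proofs for this section are in Appendix A. Put
$$\gamma_0(n)=n,\qquad \gamma_p(n)=(n/\log n)^{1-p}\quad(0<p<1).$$

### 4.1 Dependence on the Network Size

**Theorem 1 (Gap Reduction).** There are an absolute constant $C$ and a randomized algorithm with the following behavior. Given a binary CSP with $k$ variables and an integer $K\ge\lambda$, it runs in time $K^{O(1)}$. It outputs an HFR instance on a triangle chain with $n\ge K$ nodes, and a number $a>0$, such that:

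1. If the CSP is satisfiable, then $\mathrm{OPT}_p\le a$.
2. Otherwise, with probability at least $2/3$, $\mathrm{OPT}_p>a\,\gamma_p(n)/k^C$.

The base forecast and the solution in case 1 consist of nonnegative integers. The theorem therefore holds with or without the constraint $\tilde{\mathbf y}\ge0$.

**Corollary 1 (Approximation Thresholds).** A polynomial-time algorithm for HFR on triangle chains with one of the following ratios has the stated consequence.

| Ratio | Consequence |
|---|---|
| $\gamma_p(n)/\omega(n)$, for any computable nondecreasing $\omega\to\infty$ | $k$-Clique in randomized time $f(k)\lambda^{O(1)}$ |
| $\gamma_p(n)/(\log n)^{C/\delta}$, for any $\delta>0$ | 3SAT with $k$ clauses in randomized time $2^{O(k^\delta)}$ |
| $n^{1-p-\varepsilon}$, for any $\varepsilon>0$ | $\mathrm{NP}\subseteq\mathrm{BPP}$ |

By the last row, Theorem 2 of [1] is false for $0<p<1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

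**Corollary 2 (Bounded Losses).** Let $f$ be bounded, nondecreasing and not identically zero, with $f(0)=0$. Theorem 1 and Corollary 1 hold for the loss $\sum_if(|r_i|)$, with $n/\log n$ in place of $\gamma_p(n)$ and with $C$ depending on $f$.

This covers Tukey's loss and the step-wise truck-capacity losses of [1] with increasing costs.

### 4.2 Dependence on the Number of Series

The instances above have polynomially many paths. Their number can be brought close to $n$.

**Theorem 2 (All Series Counted).** For each $\delta>0$ there is a constant $C_\delta$ such that a polynomial-time algorithm for HFR on triangle chains with ratio
$$N^{1-p}\big/2^{C_\delta(\log\log N)^2}$$
would solve 3SAT with $k$ clauses in randomized time $2^{O(k^\delta)}$.

## 5 Approximate Reconciliation

Guessing the $k$ largest adjustments and solving a linear program for the rest nearly matches Theorem 1. The proof is in Appendix B.

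**Theorem 3 (Approximation Algorithm).** For every $k\ge1$, HFR on any network can be approximated within
$$2+\big((n+m)/k\big)^{1-p}$$
in deterministic time $(\text{input length})^{O(k)}$.

On sparse networks, the ratios $n^{1-p}/(\log n)^{O(1)}$ are thus achievable in quasi-polynomial time. They cannot be NP-hard unless NP has quasi-polynomial algorithms. This explains the stronger assumptions in the first two rows of Corollary 1.

## 6 Future Research Directions

Three questions remain. First, a factor $(\log n)^{1-p}$ separates our bounds for $p>0$; it arises only in Lemma 7(a). Second, the loss in Theorem 2 may be reducible to a power of $\log N$. Third, we do not know how to derandomize the reductions without weakening the gaps.

## 7 Conclusion

Reconciliation with $\ell_p$ losses is intractable for every $p<1$, already on chains of triangles. If $k$-Clique has no randomized fixed-parameter algorithm, the approximation threshold on sparse networks is linear for $p=0$ and within a logarithmic factor of $n^{1-p}$ otherwise.

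## Appendix A. Hardness of Approximating HFR

We write $\|\cdot\|$ for the $\ell_1$ norm and its operator norm. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. A vector is $K$-sparse if it has at most $K$ nonzero entries. Put $\sigma_K(x)=\min_{|S|\le K}\|x-x_S\|$. Then
$$F_p(r)\ge K^{1-p}\sigma_K(r)^p. \tag{1}$$
This is immediate for $p=0$. For $p>0$, entries outside the $K$ largest have magnitude at most $(F_p(r)/K)^{1/p}$. Hence $\sigma_K(r)\le F_p(r)(F_p(r)/K)^{(1-p)/p}$, which rearranges to (1).

### A.1 Separating Hash Families

Let $h_1,\dots,h_D:\Omega\to Q$ be maps. Elements of $[D]\times Q$ are *cells*. Put $\Gamma(x)=\{(a,h_a(x)):a\in[D]\}$ and $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$. The *sketch* $H$ is the linear map sending the unit vector at $x$ to the uniform distribution on $\Gamma(x)$. It has norm one and preserves coordinate sums.

The family *$\theta$-separates* $S$ if there are pairwise disjoint sets $\Gamma'(x)\subseteq\Gamma(x)$, for $x\in S$, each of size at least $(1-\theta)D$. We call these the private cells of $x$.

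The $g$-fold product family consists of the $D^g$ maps $h_{a_1}\times\dots\times h_{a_g}$, and its sketch is $H^{\otimes g}$. If the family $\theta$-separates $S$, then products of private cells show that the product family $g\theta$-separates $S^g$.

**Lemma 1.** Let $r$ and $1/\theta$ be positive integers and $D=2(r+3)/\theta$. Suppose $|Q|\ge4^{1/\theta}K$ and $|\Omega|/K\le(|Q|/K)^r$. Draw the $h_a$ independently, each with $K$-wise independent uniform values. With probability at least $1-K/|Q|$, they $\theta$-separate every set of size at most $K$.

*Proof.* Fix a set $S$ of size $s\le K$ and put $\rho=|Q|/s$. Expose its $sD$ hash values in order. Each repeats an earlier cell with probability at most $1/\rho$. So $|\Gamma(S)|<(1-\theta)sD$ has probability at most $2^{sD}\rho^{-\theta sD}\le\rho^{-(r+3)s}$.

There are at most $(e|\Omega|/s)^s\le\rho^{(r+1)s}$ such sets. The total failure probability is at most $\sum_{s\ge1}(K/|Q|)^{2s}\le K/|Q|$. If no set fails, Hall's theorem supplies the private cells. ∎

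**Lemma 2.** Suppose $D\ge3$ and the family $\frac18$-separates $S$.

(a) There is a linear map $R$ into $\mathbb R^S$ with $\|R\|\le2$ and $RH\nu=\nu$ for all $\nu\in\mathbb R^S$.

(b) For every set $U$ of cells and every $\nu\in\mathbb R^S$, we have $\sigma_{|U|}(\nu)\le4\|(H\nu)_{U^c}\|$.

*Proof.* (a) Let $(R_0z)(x)$ be the sum of $z$ over $\Gamma'(x)$, so $\|R_0\|\le1$. On $\mathbb R^S$, each column of $I-R_0H$ has diagonal entry at most $1/8$ and off-diagonal mass at most $1/8$. Take $R=(R_0H)^{-1}R_0$.

(b) We use the standard closure argument for expanders. Start with $S_0=\emptyset$. While some $x\in S\setminus S_0$ has at least $D/2$ cells in $U\cup\Gamma(S_0)$, add it to $S_0$. At the end,
$$\tfrac78D|S_0|\le|\Gamma(S_0)|\le|U|+\tfrac12D|S_0|,$$
so $|S_0|\le|U|$.

Each $x\in S\setminus S_0$ has at least $3D/8$ private cells outside $U\cup\Gamma(S_0)$. Sum $|H\nu|$ over all these cells. Points of $S_0$ contribute nothing there. Every other point reaches private cells not its own through at most $D/8$ cells. The sum is therefore at least $(\frac38-\frac18)\|\nu_{S\setminus S_0}\|$. ∎

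### A.2 Recursive Gates

Set $c=40000$ and $g=8c+12$. Given integers $\tau\ge1$ and $K_*\ge4^{8g}$, let $w$ be the least multiple of $g$ with $2^{w/g}\ge K_*^2$. A *word of level $t$* is an element of $W_t=\mathbb F_2^{2^tw}$, so $W_t=W_{t-1}^2$.

A *gate of level $0$* is any map $W_0^2\to W_0$, stored by listing its values. A *gate of level $t$* is a map $W_t^2\to W_t$ given by a circuit with at most $c$ gates of level $t-1$. The circuit reads the four input half-words, and two of its wires form the output. For $t\le\tau$, a gate has a description of length $\mathrm{poly}(2^\tau,K_*)$.

By induction, bitwise OR and all $\mathbb F_2$-linear maps are gates at every level. For a linear map, each output half is a sum of two linear gates, so six gates suffice.

**Lemma 3.** There is an absolute constant $D$ with the following property. In time $\mathrm{poly}(2^\tau,K_*)$, with failure probability at most $2\tau/K_*$, one can find gates $P_1,\dots,P_D$ of each level $t<\tau$ such that the maps
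$$h_a(y)=\text{the first }2^tw/g\text{ bits of }P_a(y,y)$$
$\frac1{8g}$-separate every set of at most $K_*$ words of level $t$.

*Proof.* We first construct, at each level, a sampler of gates with $K_*$-wise independent uniform values. At level $0$, take a uniformly random map.

Given the sampler at level $t-1$, draw and fix gates $\psi_1,\dots,\psi_{96}$. By Lemma 1 with $r=3$, they $\frac18$-separate all sets of size at most $K_*$, except with probability $1/K_*$. Put
$$\phi_{ab}(x_1,x_2,x_3,x_4)=(\psi_a(x_1,x_2),\psi_b(x_3,x_4)).$$
This product family $\frac14$-separates each nonempty set $S$ of at most $K_*$ inputs. Thus $|\Gamma(S)|>96^2|S|/2$, and some cell has exactly one preimage in $S$.

Draw independent gates $T_{ab}$ from the sampler and consider $\sum_{a,b}T_{ab}(\phi_{ab}(x))$. Its value at that preimage is uniform and independent of its values on the rest of $S$. Remove the point and repeat. This shows that the sum is $K_*$-wise independent. Two independent sums give the two output halves, using at most $2\cdot96+4\cdot96^2<c$ gates.

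Finally, draw the $P_a$ from these samplers and apply Lemma 1 with $\theta=1/(8g)$ and $r=2g$. This fails with probability at most $1/K_*$ per level. ∎

### A.3 Halving the Word Length

A *table* on a finite set $X$ is a vector $z\in\mathbb R^X$. Its *total* is the sum of its entries. For $f:X\to X'$, put $(f_*z)(y)=\sum_{f(x)=y}z(x)$. This operation preserves the total and increases neither the norm nor the support size.

A *system* is a directed multigraph with a root and no isolated vertices; loops are allowed. Each vertex $v$ has a space $X_v$, and each arc $e=(u,v)$ has a map $f_e:X_u\to X_v$. Its *size* is the number of vertices plus arcs.

- It is *satisfiable* if there are points $x_v\in X_v$ with $f_e(x_u)=x_v$ on all arcs.
- It is *$(K,\Lambda)$-sound* if, for all $K$-sparse tables $z_v$, the total of the root table has magnitude at most $\Lambda\max_e\|(f_e)_*z_u-z_v\|$. We call this maximum the *defect*.
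- It has *level $t$* if each $X_v$ is a space of bit strings fitting in three words of $W_t$, and each $f_e$ is given by a circuit of at most eight gates of level $t$. The circuit maps $W_t^3$ to $W_t^3$, ignores unused input bits, and writes zero in unused output bits.

**Lemma 4 (Composition).** Fix hash families as in Lemma 3. There is an absolute constant $C_1\ge2$ such that a system of level $t\in[1,\tau]$ can be converted, in time polynomial in its description and those of the hashes, into a system of level $t-1$ with these properties:

1. The size grows by a factor at most $C_1$.
2. Satisfiability is preserved.
3. If the old system is $(C_1K,\Lambda)$-sound, with $\Lambda\ge1$ and $C_1K\le K_*$, then the new one is $(K,C_1\Lambda)$-sound.

*Proof.* Write $W=W_{t-1}$, and let $h_a:W\to Q$ be the hash family of that level. Note that $g$ hash values fit in one word. We may assume $X_v=W^6$ for all $v$: padding points by zeros preserves satisfiability, and pushing tables forward to the used bits shows that soundness is preserved.

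**Step 1: Construction.** Expand the circuit of an arc $e$ into gates of level $t-1$. Add six copy gates as distinct output wires, and add dummy gates until there are exactly $g$ wires, counting the six inputs.

For a wire $i$, let $I_i$ consist of $i$ and the arguments of its gate. Let $\Omega_i\subseteq W^{I_i}$ be the set of assignments obeying that gate. For an input wire, take $I_i=\{i\}$ and $\Omega_i=W$. An element of $\Omega_i$ is represented by at most two free words.

The new vertices are as follows.

| Vertex | Seeds | Space |
|---|---|---|
| $(e,i,\alpha)$ | $\alpha\in[D]^{[g]\setminus I_i}$ | $\Omega_i\times Q^{[g]\setminus I_i}$ |
| $(e,\alpha)$ | $\alpha\in[D]^g$ | $Q^g$ |
| $(v,\beta)$ | $\beta\in[D]^6$ | $Q^6$ |

For each $e=(u,v)$ and $\alpha\in[D]^g$, add these arcs:

- for each $i$, an arc from $(e,i,\alpha|_{[g]\setminus I_i})$ to $(e,\alpha)$, which applies $h_{\alpha_j}$ to each wire $j\in I_i$;
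- arcs from $(e,\alpha)$ to $(u,\alpha|_{\rm in})$ and $(v,\alpha|_{\rm out})$, which project onto the input and output wires.

The new root is $(v,\beta)$ for the old root $v$ and any fixed $\beta$.

An arc of the first kind needs one old gate, at most three hash gates, three linear gates to pack the result, and a zero gate. A projection needs two gates. So the new system has level $t-1$, and its size has grown by a constant factor. A solution of the old system determines all wire values, and these values and their hashes solve the new system.

**Step 2: Decoding one arc.** Take $K$-sparse new tables with defect $\delta$. All constants in $O(\cdot)$ below are absolute, and we take $C_1\ge12gD^g$.

Fix $e$. Stack the tables at the vertices $(e,\alpha)$, scaled by $D^{-g}$, into a tensor $Z$ with $g$ axes indexed by cells. For each $i$, stack the tables at $(e,i,\alpha)$, scaled by $D^{-(g-|I_i|)}$, into a tensor $Z_i$. The axes of $Z_i$ in $I_i$ are indexed by words, and the others by cells.

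Let a subscript on a linear map list the axes along which it acts. The first kind of arc gives
$$\|Z-H_{I_i}Z_i\|\le\delta\qquad(i\in[g]). \tag{2}$$
Let $S$ be the set of words occurring in the supports of the $Z_i$. Then $|S|\le3gD^gK\le K_*$. Take $R$ from Lemma 2(a) and put $\nu=R^{\otimes g}Z$, a table on $S^g$. It has three properties.

- By (2), $\nu$ is within $O(\delta)$ of $R_{[g]\setminus I_i}Z_i$, which is supported on assignments obeying gate $i$. So the part of $\nu$ on incorrect computations has norm $O(\delta)$.
- The map $HR$ along axis $i$ fixes $H_{I_i}Z_i$, so by (2) it moves $Z$ by $O(\delta)$. Telescoping over the $g$ axes gives $\|H^{\otimes g}\nu-Z\|=O(\delta)$.
- The product family $\frac18$-separates $S^g$, and $Z$ is $D^gK$-sparse. Lemma 2(b), with $U$ the support of $Z$, gives $\sigma_{D^gK}(\nu)=O(\delta)$.

Deleting entries of total norm $O(\delta)$ therefore leaves a $D^gK$-sparse table $\nu_e$ that is supported on correct computations and satisfies $\|H^{\otimes g}\nu_e-Z\|=O(\delta)$.

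**Step 3: Joining the arcs.** The input and output marginals of $\nu_e$ satisfy $(f_e)_*\nu_e^{\rm in}=\nu_e^{\rm out}$. Let $Y_v$ stack the tables at $(v,\beta)$, scaled by $D^{-6}$. Since $H$ preserves sums, the projection arcs give
$$\|H^{\otimes6}\nu_e^{\rm in}-Y_u\|=O(\delta),\qquad \|H^{\otimes6}\nu_e^{\rm out}-Y_v\|=O(\delta). \tag{3}$$

Two of these marginals at the same old vertex involve at most $12D^gK\le K_*$ words. Apply $R^{\otimes6}$ for that set of words to (3). This shows that the two marginals differ by $O(\delta)$.

Choose one marginal $\nu_v$ at each old vertex. These tables are $C_1K$-sparse and have defect $O(\delta)$, so the total at the old root is $O(\Lambda\delta)$. By (3), the total at the new root differs from it by $O(\delta)$. A sufficiently large $C_1$ completes the proof. ∎

### A.4 Linear Encodings

An *$(M,K,L)$-encoding* of a CSP is a linear system $Ax=0$ with at most $M$ variables, one of them a distinguished variable $x_0$, such that:

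- The coefficients lie in $\{0,\pm1\}$. The equations are split into at most $L$ groups, and no variable occurs twice in a group.
- If the CSP is satisfiable, there is an integer solution with $x_0=1$ and $\|x\|\le L$.
- Otherwise, $|x_0|\le L(\|Ax\|+\sigma_K(x))$ for every real $x$.

The first property gives $\|A\|\le L$. In the constructions below, only the third property can fail.

**Lemma 5.** There is an absolute constant $C_2\ge2$ such that, for any $K\ge\lambda$, a $(K^{C_2},K,k^{C_2})$-encoding can be built in time $K^{O(1)}$, with failure probability at most $1/K$.

*Proof.* Pad the number of variables to $2^\tau<2k$. Put $K_*=4^{8g}C_1^\tau K=K^{O(1)}$ and apply Lemma 3. Embed the alphabet in $W_0$, and treat membership in the alphabet as a constraint between a variable and itself. An assignment is then a word of $W_\tau$.

For dyadic intervals $I,J$ of $2^t$ variables, define $\chi_{IJ}(x,y)$ to be the zero word if the values $x$ on $I$ and $y$ on $J$ satisfy all constraints between $I$ and $J$. Otherwise it is the all-ones word. This is a gate of level $t$, because for $t\ge1$ both output halves equal the OR of four such gates of level $t-1$.

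Let $\chi$ be the gate for the full interval. Form a system with one vertex, space $W_\tau^2$, and two loops
$$(x,y)\mapsto(x,\chi(x,x)),\qquad (x,y)\mapsto(x,0).$$
It is satisfiable if the CSP is. Otherwise the two images are disjoint. A table with defect $\delta$ has norm at most $\delta$ outside each image, so the system is $(C_1^\tau K,2)$-sound.

Apply Lemma 4 a total of $\tau$ times. The result has no loops, has size $k^{O(1)}$, and has spaces of size at most $2^{3w}=K^{O(1)}$. If the CSP is unsatisfiable, it is $(K,k^{O(1)})$-sound.

Take the table entries as variables. Each arc gives one group of equations $(f_e)_*z_u=z_v$. A last group sets $x_0$ equal to the total at the root. A solution of the system gives a $0/1$ vector with $k^{O(1)}$ ones.

In the unsatisfiable case, soundness gives $|x_0|\le k^{O(1)}\|Ax\|$ for $K$-sparse $x$. For general $x$, apply this to its $K$ largest entries and use $\|A\|\le k^{O(1)}$. ∎

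The next lemma brings $K$ close to $M$. It is needed only for Theorem 2.

**Lemma 6.** Suppose an $(M,K,L)$-encoding has $\rho=M/K\ge\lambda^{4C_2}$. In polynomial time, with failure probability at most $2/\lambda$, one can build a $(225M,K',Lk^{O(1)})$-encoding with $K'\ge K$ and
$$1\le225M/K'\le\rho^{1-1/(4C_2)}.$$

*Proof.* Put $\kappa=\lfloor\rho^{1/(2C_2)}\rfloor$ and $K'=K\kappa$. Then $\lambda\le\kappa\le\rho^{1/4}$, and the displayed bounds follow from $\lambda\ge450$. Lemma 5 gives a $(\sqrt\rho,\kappa,L_0)$-encoding with $L_0=k^{C_2}$, which we call the inner encoding.

Hash the old variables by $D=112$ random maps into a set of size $\lceil K\sqrt\rho\,\rceil$. By Lemma 1 with $r=4$, these maps $\frac18$-separate all sets of size at most $K'$. Each of the two random constructions fails with probability at most $1/\lambda$.

Keep the old equations. For each cell $b$, add a copy $y^b$ of the inner encoding and the linking equation $y^b_0=D(Hx)(b)$. There are at most $225M$ variables and $L+L_0+D$ groups. In the satisfiable case, use integer multiples of the inner solution. The resulting norm is at most $L+DLL_0$.

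In the unsatisfiable case, fix values of all variables and a set $S$ of at most $K'$ variables. Let $\eta$ be the norm of all equation residuals plus the norm of all variables outside $S$. Let $U$ be the set of cells whose copies contain more than $\kappa$ members of $S$. Then $|U|\le K$.

Summing the inner guarantee over $b\notin U$ and using the linking equations gives $\|(Hx)_{U^c}\|\le(L_0+1)\eta$. Hence $\|(Hx_S)_{U^c}\|\le(L_0+2)\eta$. By Lemma 2(b),
$$\sigma_K(x)\le\eta+4(L_0+2)\eta.$$
The old guarantee now gives $|x_0|=O(LL_0\eta)$. ∎

### A.5 From Encodings to Networks

We reduce the number of equations by taking random combinations. Part (a) below combines arguments from [15, 16, 17]. Part (b) is a counting argument of the kind used in [18].

**Lemma 7.** Let $M\ge K\ge450$, and let $\Phi$ be a uniformly random $J\times M$ sign matrix. Each statement holds with probability at least $9/10$ for a suitable $J\ge K$ of the given order.

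(a) With $J=O(K\log M)$: every $s$ with $\sigma_{K+1}(s)\le\|s\|/10$ has $\sigma_K(\Phi s)\ge\|s\|$.

(b) With $J=O(K)$, provided $M\le K^{C_2}$: for every nonzero $(K+1)$-sparse $s$, the vector $\Phi s$ has more than $K$ nonzero entries.

*Proof.* Put $K_1=K+1$.

(a) We use the restricted isometry theorem [15]. If $J'$ exceeds a sufficiently large constant times $K\log M$, then a random $J'\times M$ sign matrix $\Phi'$ satisfies
$$\tfrac12\|u\|_2\le\|\Phi'u\|_2/\sqrt{J'}\le2\|u\|_2\quad\text{for all $2K_1$-sparse }u,$$
except with probability $2e^{-\Omega(J')}$. There are at most $(eJ/K)^K$ ways to delete $K$ rows of $\Phi$. For a large enough constant in $J$, all the resulting matrices $\Phi'$ have this property with probability at least $9/10$, and $J'=J-K\ge100K_1$.

Sort the entries of $s$ by decreasing magnitude and split them into blocks of size $K_1$. The first two blocks together have Euclidean norm at least $0.9\|s\|/\sqrt{2K_1}$. The Euclidean norms of the later blocks sum to at most $\sigma_{K_1}(s)/\sqrt{K_1}$. Therefore
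$$\|\Phi's\|\ge\|\Phi's\|_2\ge\sqrt{J'/K_1}\,\Big(\frac{0.9}{2\sqrt2}-0.2\Big)\|s\|\ge\|s\|.$$

(b) Take $J=C'K_1$ with $C'$ a large integer. If the statement fails, then after deleting some $K$ rows there is a minimal dependent set of $t$ columns, where $2\le t\le K_1$. Its dependency has $t$ nonzero coefficients and is determined up to scale by $t-1$ of the remaining rows.

Since $K_1^t\le t^{K_1}$, the columns and the two sets of rows can be chosen in at most $(eC')^{2K_1}t^{C_2K_1}$ ways. By the Erdős–Littlewood–Offord inequality [19], a random signed sum of $t$ nonzero reals vanishes with probability at most $t^{-1/2}$. This must happen independently in at least $(C'-2)K_1$ other rows. For large $C'$, the failure probability for this $t$ is at most $t^{-K_1}$. Sum over $t$. ∎

**Lemma 8.** An $(M,K,L)$-encoding with $M\ge K\ge450$ yields, in randomized polynomial time, an HFR instance on a triangle chain with $K\le n=O(LK\log M)$ nodes, at most $2M$ paths and a nonnegative integer base forecast, such that:

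1. If the CSP is satisfiable, some nonnegative integer coherent forecast has residual norm at most $2L$.
2. Otherwise, with probability at least $9/10$, the residual $r$ of every coherent forecast has $\sigma_K(r)\ge\eta:=1/(20(L+2)^3)$.

If $M\le K^{C_2}$, one can instead have $K\le n=O(LK)$, with conclusion 2 weakened to $F_0(r)>K$.

*Proof.* **Step 1: Removing signs.** Write $A=A^+-A^-$ with $0/1$ matrices of disjoint supports. Introduce variables $\xi=(x,x')$ and equations
$$A^+x+A^-x'=0,\qquad x+x'=0,\qquad x_0=1.$$
They form at most $L'=L+2$ groups, the last equation being its own group. Each group has at most $M$ nontrivial equations.

Let $s$ be their residual vector. Then $\|Ax\|\le(L+1)\|s\|$ and $|x_0-1|\le\|s\|$. In the unsatisfiable case, it follows that
$$1\le L'^2\big(\|s\|+\sigma_K(\xi)\big). \tag{4}$$

**Step 2: Compressing.** Take $\Phi$ from Lemma 7(a). For each group and each row of $\Phi$, form two equations: the sum of the group's equations with sign $+1$, and the sum of those with sign $-1$. No variable occurs twice in a group, so the resulting system $B\xi=b$ has entries in $\{0,1\}$. It has at most $2L'J$ rows.

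Suppose the CSP is unsatisfiable and $\sigma_K(\xi)<\eta$. By (4), the residual $s'$ of some group has $\|s'\|\ge1/(2L'^3)=10\eta$. Also $\sigma_{K+1}(s')\le\eta$, since each variable affects at most one equation of the group and at most one right-hand side is nonzero.

Each entry of $\Phi s'$ is the difference of the residuals of its own pair of rows of $B$. Thus
$$\sigma_K(B\xi-b)\ge\sigma_K(\Phi s')\ge10\eta.$$
So for every $\xi$, the concatenated vector $(\xi,B\xi-b)$ has $\sigma_K\ge\eta$.

For the variant, use Lemma 7(b). If $\xi$ is $K$-sparse, then (4) gives a nonzero $(K+1)$-sparse $s'$. Hence $B\xi-b$ has more than $K$ nonzero entries.

Keep only one copy of each repeated column of $B$. Both lower bounds persist. In the satisfiable case, start from $(x,-x)$ and add the values of merged columns. This gives an integer solution with $\|\xi\|\le2L$ and $\sum_j\xi_j=0$.

**Step 3: The network.** Use one triangle for each row of $B$. Column $j$ becomes the path from the first node to the last that takes detour $i$ exactly when $B_{ij}=1$. Set the base forecast to:

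- $0$ on all paths and all nodes $u_i$;
- $b_i$ on $v_i$ and its two edges;
- $-b_i$ on the $i$th direct edge.

The residual of the coherent forecast $\mathbf S\xi$ contains $(\xi,B\xi-b)$ as a subvector. This proves conclusion 2 and its variant. For the solution above, all node and edge residuals vanish, so the residual norm is at most $2L$.

Finally, add the coherent vector $2L\,\mathbf S\mathbf 1$ to the base forecast and to the solution. The set of attainable residuals is unchanged, and the solution becomes nonnegative. The base forecast also becomes nonnegative: $b_i=1$ only in copies of the row $x_0=1$, and there the path of $x_0'$ uses the direct edge. ∎

### A.6 Proofs of the Main Results

*Proof of Theorem 1.* Apply Lemmas 5 and 8 with $L=k^{C_2}$, and put $a=2L$. Integer residuals satisfy $F_p(r)\le\|r\|$, so $\mathrm{OPT}_p\le a$ in the satisfiable case.

In the unsatisfiable case, both constructions succeed with probability at least $2/3$. For $p>0$ we have $K=\Omega(n/(L\log n))$, and (1) gives
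$$\mathrm{OPT}_p\ge\eta^pK^{1-p}\ge(n/\log n)^{1-p}/k^{O(1)}.$$
For $p=0$, the variant in Lemma 8 gives $\mathrm{OPT}_0>K=\Omega(n/L)$. Since $k\ge2$, a large absolute $C$ absorbs all constants and the factor $a$. ∎

*Proof of Corollary 1.* An algorithm with ratio at most $\gamma_p(n)/k^C$ distinguishes the two cases of Theorem 1. Increasing $C$ by one leaves room to evaluate losses numerically.

For the first row, choose $K=\max(\lambda,K_0)$, where $K_0$ is least with $\omega(K_0)\ge k^C$. For the second, choose $K=\max(\lambda,2^{\lceil k^\delta\rceil})$, so that $k^C\le(\log_2n)^{C/\delta}$. For the third, choose $K$ to be a sufficiently large fixed power of $\lambda$. ∎

*Proof of Corollary 2.* Fix $t_0$ with $f(t_0)>0$. In Lemma 8, the bound $\sigma_K(r)\ge\eta$ forces at least $K$ entries of magnitude at least $\eta/N$. Multiply the base forecast by $\lceil t_0N/\eta\rceil$. The optimum is then at most $2L\sup f$ in the satisfiable case, and at least $Kf(t_0)$ otherwise. Conclude as above. ∎

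*Proof of Theorem 2.* Write the formula as a binary CSP of length $\lambda=k^{O(1)}$. Apply Lemma 5 with $K=\max(\lambda,2^{\lceil k^\delta\rceil})$. Then apply Lemma 6 until the ratio of the first two parameters falls below $\lambda^{4C_2}$.

The logarithm of this ratio decreases geometrically, so $O(\log k)$ steps suffice. Their total failure probability is $o(1)$. We obtain an $(M,K',L)$-encoding with
$$M=2^{O(k^\delta)},\qquad K'\ge K,\qquad 1\le M/K'\le k^{O(1)},\qquad L=k^{O(\log k)}.$$
Lemma 8 gives an instance with $K'\le N\le K'k^{O(\log k)}$. By (1), its gap is at least $N^{1-p}/k^{O(\log k)}$. Since $N\ge2^{k^\delta}$, we have $\log k\le\delta^{-1}\log\log N$. This gives the stated ratio, and the whole procedure takes time $2^{O(k^\delta)}$. ∎

## Appendix B. Approximate Reconciliation

*Proof of Theorem 3.* The attainable residuals form the solution set of $n+m$ linear equations. On each orthant, $F_p$ is concave and nondecreasing in the magnitudes of the coordinates. Some optimal residual $r^*$ is therefore a vertex of the intersection of this solution set with an orthant. Its nonzero entries have magnitudes between $2^{-\beta}$ and $2^\beta$, where $\beta$ is polynomial in the input length.

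We may assume $k\le N$. Enumerate all sets $I$ of $k$ series and all bounds $d_i\in\{0,2^{-\beta},2^{-\beta+1},\dots,2^\beta\}$ for $i\in I$. For each choice, solve the linear program
$$\min\sum_{i\notin I}|r_i|\quad\text{over attainable residuals with }|r_i|\le d_i\ \ (i\in I).$$
Fix $r_I$ at its optimal value and take a basic optimal solution in the other coordinates. It has at most $n+m$ nonzero entries outside $I$.

In one of the choices, $I$ indexes the $k$ largest entries of $r^*$ and $|r_i^*|\le d_i\le2|r_i^*|$. The loss on $I$ is then at most $2^p\,\mathrm{OPT}_p$. Since $r^*$ is feasible, Hölder's inequality and (1) bound the remaining loss by
$$(n+m)^{1-p}\sigma_k(r^*)^p\le\big((n+m)/k\big)^{1-p}\,\mathrm{OPT}_p.$$
With the convention $0^0=0$, this also holds for $p=0$. Return the best candidate. Since $2^p<2$, it suffices to compare losses to inverse-polynomial relative accuracy. ∎
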